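# Blind box-car deconvolution in a periodic setting

Claude

*Autonomous unpublished manuscript*

## Abstract

A periodic function of $d$ variables is observed once, in white noise of level $n^{-1/2}$, after a box-car (uniform motion) blur of unknown length and direction. We find the minimax rates, in probability, for estimating the blur and for recovering the function in $L^2$. Two settings are treated. In the first, the motion is random and the function has smoothness exactly $s$, has a spread-out spectrum, is not already blurred and has no shorter period. In the second, $d=1$, the width is badly approximable and the Fourier coefficients have exact order $|l|^{-s-1/2}$.

In both settings there is a transition at $s_*=1+d/2$. Below $s_*$, not knowing the blur leaves the rate unchanged. Above $s_*$ it costs a power of $n$, and smoother functions become harder to recover. The critical case $s=s_*$ is not treated. The rates contain no logarithmic factor and are attained without knowledge of $s$. In the second setting, for $s<3/2$ and Besov smoothness below $s+1/2$, the WaveD estimator also keeps its $L^p$ rates when the width is estimated from the data.

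*Key words:* adaptive estimation, blind deconvolution, Diophantine approximation, motion blur.

## 1 Deconvolution with an unknown box-car

Let $T^d=\mathbb R^d/\mathbb Z^d$ and $\varepsilon=n^{-1/2}$. The data are

$$Y_n(dt)=f\star g_v(t)\,dt+\varepsilon W(dt),\qquad f\star g_v(t)=\int_{-1/2}^{1/2}f(t-uv)\,du,\tag{1}$$

where $W$ is Gaussian white noise on $T^d$. Both the real function $f$ and the vector $v$ are unknown. For $d=1$, $g_v$ is the box-car of half-width $v/2$. For $d=2$ it is the blur of a camera moving by $v$ during the exposure. We assume that $v\in V$, a known compact convex subset of $(0,\frac12)\times(-\frac12,\frac12)^{d-1}$ with non-empty interior.

Write $f_l$ for the Fourier coefficients of $f$, and $\|x\|$ for the distance from $x\in\mathbb R$ to $\mathbb Z$. We work under one of two assumptions.

**(A1)** *Generic motion.* The vector $v$ is uniformly distributed on $V$, independently of the noise. The function $f$ does not depend on $v$, and is any member of the class $\mathcal F(s,M,\theta)$ of section 2.2.

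**(A2)** *Badly approximable width.* Here $d=1$, and $v$ is any point of
$$V(c_0)=\{v\in V:\ q\|qv\|\ge c_0\text{ for all integers }q\ge1\}.$$
The function satisfies $M^{-1}\le |l|^{s+1/2}|f_l|\le M$ for $l\ne0$.

Put $s_*=1+d/2$. For $M$ large enough and $\theta,c_0$ small enough, we prove that the optimal rates in probability are as follows. The error in $f$ is measured in the $L^2$ norm.

| Target | $0<s<s_*$ | $s>s_*$ |
|---|---|---|
| $f$, with $v$ known | $n^{-s/(2s+d+2)}$ | $n^{-(s+d/2)/(2s+3d+2)}$ |
| $f$, with $v$ unknown | $n^{-s/(2s+d+2)}$ | $n^{-(d+1)/(2s+3d+2)}$ |
| $v$, under (A1) | $n^{-(1+d/2)/(2s+d+2)}$ | $n^{-(d+1)/(2s+3d+2)}$ |
| $v$, under (A2) | $n^{-2/(2s+5)}$ | $n^{-2/(2s+5)}$ |

**Comments.**

1. Johnstone, Kerkyacharian, Picard & Raimondo (2004), [JKPR] below, deconvolve a box-car whose width is a known badly approximable number. Kerkyacharian, Picard & Raimondo (2007) allow almost every width. De Canditiis & Pensky (2006) and Pensky & Sapatinas (2011) allow several channels. All these methods divide by small numbers that depend on the fine arithmetic of the width, and they take the width as given. We show that a rough signal supplies the required digits itself.

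2. For $d=1$, the first row consists of the rates found by Johnstone & Raimondo (2004) over hyperrectangles, with their elbow at $s=3/2$. Our contribution is the other three rows. That elbow turns out to be the point at which ignorance of the width starts to matter.

3. The blind exponent increases to $1/4$ as $s\uparrow s_*$ and then decreases to zero. So $n^{-1/4}$ is a barrier for these classes in every dimension. The index $s_*$ is the one beyond which the Sobolev space $H^s$ embeds in $C^1$.

4. A lower bound on the high-frequency energy of $f$ cannot be dropped, as section 2.1 explains. We make no claim over a whole Besov ball.

Section 2 describes the target functions. Section 3 gives the method and discusses related work. Section 4 states the results, section 5 proves them, and section 6 contains the auxiliary lemmas.

## 2 Motivations and preliminaries

### 2.1 What can be identified

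Let $e(x)=\exp(2\pi ix)$. In the Fourier domain, (1) reads

$$y_l=h_l+\varepsilon z_l,\qquad h_l=g_l(v)f_l,\qquad g_l(v)=\frac{\sin\pi l\cdot v}{\pi l\cdot v}.\tag{2}$$

For $l\neq0$ the $z_l$ are standard complex Gaussian variables, independent except that $z_{-l}=\bar z_l$.

Three kinds of signal leave $v$ undetermined even without noise.

- If $f$ is a trigonometric polynomial, then $f\star g_v=f'\star g_b$ has a polynomial solution $f'$ for almost every $b$.
- If $f=u\star g_b$ is already blurred, then $b$ and $v$ can be exchanged.
- If $f$ has a shorter period, then $v$ is confused with its shifts by that period. For instance, let $d=1$ and let $f$ have mean zero and period $1/4$. Then $f\star g_v=f'\star g_{v+1/4}$, where $f'$ is a multiple of a translate of $f$.

Conditions (S1), (S3) and (S4) below exclude these three cases.

### 2.2 A class of sharp target functions

Throughout, $N$ denotes a power of two. Fix $R=[1,2)\times[-a,a]^{d-1}$, with $a\le1$ so small that $t\cdot v$ is bounded away from zero for $t\in R$, $v\in V$. Put

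$$B_N=\mathbb Z^d\cap NR,\qquad E_N=\sum_{l\in B_N}|f_l|^2,\qquad \mu_l=|f_l|^2/E_N\quad(l\in B_N).$$

Thus $\mu$ is a probability on $B_N$, and $l\cdot v\asymp N$ there. Let $V_N$ be the set of $b\in V$ such that $\operatorname{dist}(kb,\mathbb Z^d)\ge N^{-1/2}$ for $1\le k\le\log N$. The measure of $V\setminus V_N$ tends to zero.

The class $\mathcal F(s,M,\theta)$ consists of those $f$ with
$$\sum_{N\le|l|<2N}|f_l|^2\le MN^{-2s}\qquad\text{for all }N$$
that also satisfy the following for all $N\ge M$.

**(S1)** *Exact smoothness:* $E_N\ge M^{-1}N^{-2s}$.

**(S2)** *Spread spectrum:* $\sum\mu_l^2\le MN^{-d}$.

**(S3)** *No previous blur:* $\mu\{l:\|l\cdot b\|\le\theta\}\ge\theta^{3/2}$ for all $b\in V_N$.

**(S4)** *No shorter period:* $\sum\mu_l\|l\cdot x\|^2\ge M^{-1}\min(1,N^2|x|^2)$ for all $x\in[-\frac12,\frac12]^d$.

Condition (S1) is a self-similarity assumption of the type used by Picard & Tribouley (2000) and Giné & Nickl (2010). In (S3), a flat spectrum gives mass about $2\theta$, while the same spectrum blurred by $g_b$ gives mass of order $\theta^3$. Individual coefficients may vanish, and the phases are unrestricted.

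Put $\lambda_l=|l|^{-2s-d}$.

**Proposition 1.** *Let $0<\theta\le1/4$.*

*(i) If $|f_l|^2=\lambda_l$ for $l\ne0$, then $f\in\mathcal F(s,M,\theta)$ for $M$ large.*

*(ii) The stationary Gaussian field with $\mathbb E|f_l|^2=\lambda_l$ belongs to $\mathcal F(s,M,\theta)$ with probability tending to one as $M\to\infty$.*

*(iii) Let $d=1$ and let $f$ be piecewise $C^2$, with jumps at $x_1,\dots,x_J$, $J\ge3$. If $1,x_1,\dots,x_J$ are rationally independent, then $f\in\mathcal F(\frac12,M,\theta)$ for $\theta$ small and $M$ large.*

The proof is in section 6.3.

## 3 Deconvolution via spectral zeros

### 3.1 Two frequency scales

The blur suppresses the frequencies for which $\|l\cdot v\|$ is small. For $l\in B_N$, a coefficient of size $\lambda_l^{1/2}$ falls below the noise when $\|l\cdot v\|$ is smaller than about

$$\rho_l=\varepsilon|l|^{s+s_*}=\varepsilon|l|\lambda_l^{-1/2}.$$

We write $\rho_N$ for the value at $|l|=N$. Two scales stand out:

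$$L=n^{1/(2s+d+2)},\qquad Q=n^{1/(2s+3d+2)}.\tag{3}$$

At scale $L$ we have $\rho_L=1$, and about $L^d$ frequencies each carry a little information on $v$. At scale $Q$ we have $\rho_Q=Q^{-d}$. There only a bounded number of frequencies are suppressed, namely the best Diophantine approximations to $v$. The two scales locate $v$ to within, respectively,

$$L^{-s_*}\qquad\text{and}\qquad\delta_n=Q^{-d-1}=\varepsilon Q^{s+d/2}.$$

The first accuracy is the better one exactly when $s<s_*$.

### 3.2 The method

**(a) Tuning.** Let $\hat L$ be the smallest $N\ge\log n$ such that $\sum_{B_N}|y_l|^2\le2|B_N|\varepsilon^2$. Define $\hat s$ by $\hat L=n^{1/(2\hat s+d+2)}$. If this does not give $\hat s>0$, define the estimators arbitrarily. In steps (b)–(d), $s,L,Q,\rho_l$ are computed from $\hat s$, and $Q$ is rounded to a power of two.

**(b) The motion, under (A1).** Let $P(x)=\sum_{k\in\mathbb Z}(1-\theta)^{|k|}e(kx)$ be the Poisson kernel. A pilot estimator $\tilde v$ minimises, over $b\in V_L$,

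$$G(b)=\sum_{B_L}(|y_l|^2-\varepsilon^2)P(l\cdot b).\tag{4}$$

Fix $c_1\le1/2$ such that $|l\cdot u|\le1/4$ whenever $l\in B_N$ and $|u|\le2c_1/N$. If $\hat s<s_*$, let $\hat v$ minimise $|U(b)|$ over $|b-\tilde v|\le c_1/L$, where

$$U(b)=\sum_{B_L}(|y_l|^2-\varepsilon^2)\,\frac lL\,\sin(2\pi l\cdot b).\tag{5}$$

Otherwise, let $\hat v$ minimise, over $|b-\tilde v|\le1/(2Q)$,

$$S(b)=\varepsilon^{-2}\sum_{B_Q}\frac{|y_l|^2}{(1+Q^d\|l\cdot b\|)^{3+\gamma}},\qquad\gamma=\frac1{10d}.\tag{6}$$

**(c) The width, under (A2).** Let $\hat v$ minimise, over $b\in V$,

$$T(b)=\max_{1\le l\le Q}\Big|\log\frac{l^{s+3/2}|y_l|+1/Q}{\|lb\|+1/Q}\Big|.\tag{7}$$

**(d) The function.** For a vector $b$, let $\hat f_b$ have mean $y_0$, Fourier coefficients $F_l(b)y_l$ for $0<|l|\le L$, and no others, where

$$F_l(b)=\frac{\pi(l\cdot b)\sin(\pi l\cdot b)}{\sin^2(\pi l\cdot b)+\rho_l^2}.\tag{8}$$

The blind estimator is $\hat f_{\hat v}$. None of these steps uses the true $s$, or $M$, or $c_0$.

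### 3.3 Competing approaches

Reading a blur from the zeros of the spectrum is an old idea in image processing (Gennery 1973, Cannon 1976). Statistic (5) is a band-limited form of the autocorrelation method of Yitzhaky & Kopeika (1997). Levin et al. (2009) argue for estimating the kernel before the image, and Hall & Qiu (2007) estimate a parametric blur with the help of sharp edges. We know of no earlier minimax rates for model (1) with $v$ unknown.

Much of the statistical work on unknown operators assumes a separate noisy observation of the operator (Cavalier & Raimondo 2007, Hoffmann & Reiss 2008). There is none here. Closer in spirit are Butucea & Matias (2005), who identify the scale of a super-smooth error law from a lower bound on the Fourier transform of the target. Their rates are logarithmic. Ours are polynomial because the information comes from the zeros of the kernel.

## 4 Asymptotic theory

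### 4.1 Optimal rates with and without knowledge of the blur

The symbols $O_P$ and $o_P$ are uniform in $f$, and under (A2) also in $v$. Under (A1), probabilities include the randomness of $v$.

A sequence $a_n$ is the *optimal rate* for a target if both of the following hold.

- Some estimator has error $O_P(a_n)$.
- For some $c>0$ and all large $n$, every estimator satisfies $\sup P(\text{error}\ge ca_n)\ge1/3$, the supremum being over the class.

Put
$$r_n=L^{-s}\ \text{ if }s<s_*,\qquad r_n=Q^{-s-d/2}\ \text{ if }s>s_*.$$

**Theorem 1.** *Assume (A1), with $d\ge1$, $s>0$, $s\ne s_*$, $\theta\le\theta_0(V)$ and $M$ large enough.*

*(i) If $v$ is known, the optimal rate for $f$ in $L^2$ is $r_n$.*

*(ii) If $s<s_*$ and $v$ is unknown, the optimal rate is $L^{-s_*}$ for $v$ and $r_n$ for $f$. Moreover $\|\hat f_{\hat v}-\hat f_v\|_2=o_P(r_n)$.*

*(iii) If $s>s_*$ and $v$ is unknown, the optimal rate is $\delta_n$ for both $v$ and $f$.*

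*The estimators of section 3.2 attain these rates.*

**Theorem 2.** *Assume (A2), with $s>0$, $s\ne3/2$, $M\ge2$ and $c_0$ small enough in terms of $V$.*

*(i) The optimal rate for $v$ is $\delta_n=n^{-2/(2s+5)}$.*

*(ii) If $v$ is known, the optimal rate for $f$ in $L^2$ is $r_n$.*

*(iii) If $v$ is unknown, the optimal rate for $f$ is $r_n$ when $s<3/2$ and $\delta_n$ when $s>3/2$.*

*The estimators of section 3.2 attain these rates.*

**Remarks.**

1. The requirements that $M$ be large and $c_0$ small are used only for the lower bounds. The upper bounds of Theorem 1 hold whenever $v$ has a bounded density on $V$.

2. For $d=1$ and $s<3/2$, the width is harder to estimate under (A2) than under (A1). The reason is that under (A2) the signal may be chosen after the width. The rate for $f$ is nevertheless the same, because accuracy $\delta_n$ already suffices for (8).

### 4.2 WaveD with an estimated width

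Proposition 1 of [JKPR] concerns a known badly approximable width, $1<p<\infty$, and $f$ in a ball of the Besov space $B^\sigma_{p_1,r}$. It requires $p_1\ge1$, $\sigma\ge1/p_1$ and an upper bound on $r$. For a large enough threshold constant, it bounds the $L^p$ error of their WaveD estimator by a multiple of

$$\Big(\frac{\log n}n\Big)^{\alpha},\qquad\alpha=\min\Big\{\frac{\sigma}{2\sigma+4},\ \frac{\sigma-1/p_1+1/p}{2\sigma+4-2/p_1}\Big\}.\tag{9}$$

Adding and subtracting an independent white noise turns (1) into two independent copies with noise level $\sqrt2\,\varepsilon$. Minimise (7) over $V(c_0)$ using the first copy. Then run WaveD on the second copy with the resulting width.

**Corollary 1.** *Assume (A2) with $0<s<3/2$ and $c_0$ known. Suppose that $f$ also satisfies the hypotheses of Proposition 1 of [JKPR], with $\sigma<s+1/2$. Then the $L^p$ error of this blind WaveD estimator is $O_P((\log n/n)^\alpha)$.*

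## 5 Proofs

**Outline of the proofs of Theorems 1 and 2.** Implied constants may depend on $d,V,s,M,\theta,c_0$. We establish seven claims.

- **(C1)** With probability tending to one, $\hat L\asymp L$.
- **(C2)** Under (A1), $|\tilde v-v|=o_P(1/L)$.
- **(C3)** Under (A1), the estimator based on (5) has error $O_P(L^{-s_*})$, and the one based on (6) has error $O_P(\delta_n)$.
- **(C4)** Under (A2), any $b\in V$ with $T(b)\le T(v)$ satisfies $|b-v|=O_P(\delta_n)$.
- **(C5)** We have $\|\hat f_v-f\|_2=O_P(r_n)$. If $|\hat v-v|=O_P(\delta_n)$, then $\|\hat f_{\hat v}-\hat f_v\|_2$ is $o_P(r_n)$ for $s<s_*$ and $O_P(\delta_n)$ for $s>s_*$.
- **(C6)** The lower bound $r_n$ for $f$ holds when $v$ is known.
- **(C7)** When $v$ is unknown, the stated rates for $v$ are lower bounds for both $v$ and $f$.

For $s<s_*$ we have $L^{-s_*}\le\delta_n$, and for $s>s_*$ we have $r_n\le\delta_n$. Hence the claims imply both theorems.

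By (C1), $\hat s$ lies with high probability in a deterministic set of bounded size, whose elements are $s+O(1/\log n)$. Each element changes $L$, $Q$ and $(\rho_l)_{|l|\le L}$ by bounded factors only. A union bound therefore lets us treat the tuning in (C2)–(C5) as deterministic and correct up to constants.

We use two facts repeatedly. Under (A1), the law of $v$ is at most a constant times Haar measure on $T^d$. So $l\cdot v$ modulo 1 has a bounded density for every $l\ne0$. Under (A2), the points $lv$, $0\le l\le N$, are $c_0/N$-separated modulo 1.

**Proof of (C1).** Under (A1), (S2) gives $\mathbb E(\sum\mu_l\cos2\pi l\cdot v)^2\lesssim N^{-d}$. By Chebyshev's inequality, with probability tending to one,

$$\sum_{B_N}|h_l|^2\asymp N^{-2s-2}\quad\text{and}\quad\sum_{B_N}|z_l|^2\le1.1\,|B_N|\qquad\text{for all }N\ge\log n.$$

Under (A2) the first relation holds deterministically. Now $N^{-2s-2}/(N^d\varepsilon^2)=(L/N)^{2s+d+2}$. By the triangle inequality in $\ell^2$, the inequality defining $\hat L$ fails for $N\le cL$ and holds for $N\ge CL$. □

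**Proof of (C2).** Take $N=L$ and put

$$W_l=\frac{|f_l|^2}{(\pi l\cdot v)^2},\qquad H=\sum_{B_N}W_l\asymp N^d\varepsilon^2,\qquad C_v(x)=H^{-1}\sum_{B_N}W_l\cos(2\pi l\cdot x).$$

Note that $W_l/H\asymp\mu_l$, with constants depending only on $V$. Given $v$, the variables $\xi_l=|y_l|^2-\varepsilon^2-|h_l|^2$ are independent and centred, and

$$\sum_{B_N}\mathbb E\xi_l^2\lesssim\varepsilon^2H+N^d\varepsilon^4\lesssim H^2N^{-d}.\tag{10}$$

By Lemma 1(ii), $\sup_x|\sum\xi_le(l\cdot x)|=o_P(H)$. Let $r=1-\theta$. Since $|h_l|^2=W_l\sin^2(\pi l\cdot v)$, we obtain, uniformly in $b$,

$$\frac{2G(b)}H=\sum_kr^{|k|}C_v(kb)-\sum_kr^{|k|}C_v(kb-v)+o_P(1).\tag{11}$$

Fix a small $\eta>0$ and choose $J$ with $\sum_{|k|>J}r^{|k|}\le\eta$. Let
$$\Omega=\Big\{x\in T^d:\sup_{v'\in V}|C_{v'}(x)|>\eta\Big\}.$$
This set is symmetric, contains $0$, and does not depend on $v$.

Apply Lemma 1(i) with $a_l=\mu_le(l\cdot x)$, where $x$ is Haar distributed. Use the functions $t\mapsto(t\cdot v')^{-2}e(Nt\cdot u)$, for $v'\in V$ and $|u|\le1/N$. By (S2), the $1/N$-neighbourhood of $\Omega$ has measure $O(\eta^{-2}N^{-d})$. Hence $\Omega$ is covered by $O(\eta^{-2})$ balls of radius $2/N$.

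The set $\Omega^*$ of sums of $2J$ elements of $\Omega$ therefore has measure $O_\eta(N^{-d})$. With probability tending to one,

$$v\in V_N\qquad\text{and}\qquad jv\notin\Omega^*\ \text{ for }1\le|j|\le2J.\tag{12}$$

Assume (12) and let $b\in V_N$.

*Case 1: $kb-v\notin\Omega$ for all $|k|\le J$.* The second sum in (11) is $O(\eta)$. The first equals $H^{-1}\sum W_lP(l\cdot b)$. Since $P\geq 0$, and $P(x)\ge1/(41\theta)$ for $\|x\|\le\theta$, (S3) bounds it below by $c\theta^{1/2}$, with $c=c(V)$. This is at least $2\theta$ when $\theta\le\theta_0(V)$.

*Case 2: $kb-v\in\Omega$ for some $|k|\le J$.* By (12), $k\ne0$. Consider the identities
$$jv=k(jb)-j(kb-v),\qquad(k'-k)v=k(k'b-v)-k'(kb-v).$$
With (12), they show that $jb\notin\Omega$ for $1\le|j|\le J$, and that $k'b-v\notin\Omega$ for every other $|k'|\le J$. Therefore
$$2G(b)/H=1-r^{|k|}C_v(kb-v)+O(\eta)+o_P(1).$$

The point $b=v$ falls under Case 2 and gives the value $\theta+O(\eta)+o_P(1)$. For small $\eta$, the minimiser must thus fall under Case 2, with $|k|=1$ and $C_v(k\tilde v-v)\ge1-O(\eta)$. By (S4),
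$$\operatorname{dist}(k\tilde v-v,\mathbb Z^d)\lesssim\sqrt\eta/N.$$
The position of $V$ rules out $k=-1$ and all non-zero lattice points. As $\eta$ is arbitrary, (C2) follows. □

**Proof of (C3), statistic (5).** Keep $N=L$ and write $b=v+u$, with $|u|\le2c_1/N$. We have
$$\sin^2(\pi l\cdot v)\sin2\pi l\cdot b=\tfrac12\sin2\pi l\cdot(v+u)-\tfrac14\sin2\pi l\cdot(2v+u)-\tfrac14\sin2\pi l\cdot u.$$

Apply Lemma 1(i) to $a_l=\mu_le(l\cdot v)$ and $a_l=\mu_le(2l\cdot v)$ under Haar measure, and to $a_l=\xi_l$ given $v$. By (S2) and (10), uniformly in $u$,

$$U(v+u)=-\frac14\sum W_l\,\frac lN\sin(2\pi l\cdot u)+O_P(HN^{-d/2}).$$

Since $x\sin2\pi x\ge4x^2$ for $|x|\le\frac14$, condition (S4) shows that the scalar product of the last sum with $u$ is at least $cHN|u|^2$. By (C2), $v$ lies in the search region with high probability. Then $|U(\hat v)|\le|U(v)|=O_P(HN^{-d/2})$, which gives $|\hat v-v|=O_P(N^{-1-d/2})$. □

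**Proof of (C3), statistic (6).** Now take $N=Q$. On $B_N$,

$$|h_l|^2/\varepsilon^2\asymp N^d\mu_l\,(N^d\|l\cdot v\|)^2.\tag{13}$$

Consequently
$$\mathbb ES(v)\lesssim\sum_{B_N}N^{-d}\int_0^\infty\frac{1+N^d\mu_lt^2}{(1+t)^{3+\gamma}}\,dt\lesssim1.$$

We show that $S$ is large away from $v$. For dyadic $D$ with $K\le D\le N^d$, consider the shell $D\le N^{d+1}|u|\le2D$. Put $t=D^{1-\gamma}$. Cover the shell by a net of mesh $ctN^{-d-1}$, which has $O(D^{d\gamma})$ points.

Fix a net point $u$. We have $\|l\cdot u\|\lesssim DN^{-d}$ on $B_N$. So, by (S4), the set
$$A_u=\{l\in B_N:\|l\cdot u\|\ge cDN^{-d}\}$$
has $\mu$-mass bounded below. Let
$$A'_u=\{l\in A_u:\|l\cdot(v+u)\|\le tN^{-d}\}.$$

Apply Lemma 2 to $\mu$ conditioned on $A_u$. It gives $\mu(A'_u)\gtrsim tN^{-d}$, except with probability $O(t^{-1/3})$. On $A'_u$ we have $\|l\cdot v\|\gtrsim DN^{-d}$ if $K$ is large. Then (13) gives $\sum_{A'_u}|h_l|^2\gtrsim\varepsilon^2tD^2$.

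On the other hand $\mathbb E\sum_{A'_u}|z_l|^2\lesssim t$. Outside a further event of probability $O(D^{-2})$, it follows that $\sum_{A'_u}|y_l|^2\gtrsim\varepsilon^2tD^2$.

If $b$ is within one mesh of $v+u$, then $\|l\cdot b\|\le2tN^{-d}$ on $A'_u$. Hence
$$S(b)\gtrsim D^2t^{-2-\gamma}\ge D^\gamma.$$
The total probability of failure is at most
$$C\sum_{D\ge K}D^{d\gamma}\big(D^{-(1-\gamma)/3}+D^{-2}\big)\lesssim K^{-1/5}.$$
Together with (C2) and Markov's inequality for $S(v)$, this yields
$$P(|\hat v-v|\ge2KN^{-d-1})\lesssim K^{-1/5}+K^{-\gamma}+o(1).\qquad\square$$

**Proof of (C4).** Put $X_l=1+Q\|lv\|$ and $Z=\max_{l\le Q}|z_l|X_l^{-1/2}$. By separation, $\mathbb EZ^4\lesssim\sum_{l\le Q}X_l^{-2}\lesssim1$.

For $l\le Q$ we have $l^{s+3/2}|h_l|\asymp\|lv\|$ and $\varepsilon l^{s+3/2}\lesssim1/Q$. So $Q$ times the numerator in (7) lies between $\max\{1,\,cX_l-CZX_l^{1/2}\}$ and $C(1+Z)X_l$. This gives $T(v)\le C+2\log(1+Z)=O_P(1)$.

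Thus, with probability as close to one as we wish, there is a constant $K\geq1$ such that

$$K^{-1}\le\frac{\|lb\|+1/Q}{\|lv\|+1/Q}\le K,\qquad1\le l\le Q.\tag{14}$$

Let $p/q$ and $p'/q'$ be the last two convergents of $v$ with denominators at most $Q$ (see Khinchin 1964). Since $v\in V(c_0)$, we have $q\asymp q'\asymp Q$. The numbers $\beta=qv-p$ and $\beta'=q'v-p'$ are $O(1/Q)$, and $q'\beta-q\beta'=\pm1$.

By (14), $qb\equiv\phi$ and $q'b\equiv\phi'$ modulo 1, with $\phi,\phi'=O(K/Q)$. The number $q'\phi-q\phi'$ is an integer of size $O(K)$. Write it as $k(q'\beta-q\beta')$. Then
$$\omega:=\frac{\phi-k\beta}q=\frac{\phi'-k\beta'}{q'}=O(K/Q^2).$$
Both $q(b-kv-\omega)$ and $q'(b-kv-\omega)$ are integers. As $q$ and $q'$ are coprime, $b\equiv kv+\omega$ modulo 1.

Suppose $|k|\ne1$. There is $x\in[\frac13,\frac12]$ with $kx\in\mathbb Z$. The first $m$ multiples of $v$ are $O(1/m)$-dense modulo 1. So some $l$, bounded in terms of $K$, satisfies $\|lv-x\|\le1/(100K(|k|+1))$. For this $l$ we have $\|lv\|\ge\frac14$ and $\|lb\|\le1/(100K)+o(1)$, contradicting (14).

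Finally, $k=-1$ is impossible because $V$ is a compact subset of $(0,\frac12)$. Hence $k=1$ and $|b-v|=|\omega|$. □

**Proof of (C5).** Put $x_l=\|l\cdot v\|+\rho_l$ and

$$\Sigma_N=\sum_{N\le|l|<2N}\frac{|f_l|^2+\lambda_l}{x_l^2},\qquad\sigma_N=N^{-2s}\min(N^d,1/\rho_N).$$

We first show that

$$\mathbb E\Sigma_N^{1/3}\lesssim\sigma_N^{1/3}.\tag{15}$$

Under (A2), separation gives $\Sigma_N\lesssim N^{-2s-1}\sum_{j\ge1}(j/N+\rho_N)^{-2}\lesssim\sigma_N$.

Under (A1), $\mathbb E\Sigma_N\lesssim N^{-2s}/\rho_N$. Also, outside an event of probability $O(K^{-1/2})$, every $\|l\cdot v\|$ in the sum exceeds $K^{-1/2}N^{-d}$. The expectation of $\Sigma_N$ off that event is $O(K^{1/2}N^{d-2s})$. Hence $P(\Sigma_N>KN^{d-2s})\lesssim K^{-1/2}$, and (15) follows.

By subadditivity of the cube root, for any weights $w_N\geq0$,

$$\sum_Nw_N\Sigma_N=O_P\Big(\Big[\sum_N(w_N\sigma_N)^{1/3}\Big]^3\Big).\tag{16}$$

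*Known $v$.* The squared bias of $F_l(v)y_l$ is $O(|f_l|^2\rho_l^2/x_l^2)$. Its variance is $O(\varepsilon^2|l|^2/x_l^2)=O(\lambda_l\rho_l^2/x_l^2)$. Therefore
$$\mathbb E\big(\|\hat f_v-f\|_2^2\mid v\big)\lesssim\varepsilon^2+L^{-2s}+\sum_{N\le L}\rho_N^2\Sigma_N.$$
Here $\rho_N^2\sigma_N$ has order $\varepsilon^2N^{2d+2}$ for $N\le Q$ and $\varepsilon N^{s_*-s}$ for $N\ge Q$. These terms decay geometrically away from their maximum. The maximum is at $L$ if $s<s_*$ and at $Q$ if $s>s_*$, and it has order $r_n^2$. Now apply (16).

*Estimated $v$.* Fix $K$ and a small $\eta$, and let $|b-v|\le K\delta_n$.

For $0<|l|\le\eta Q$ we have $\|l\cdot v\|\ge2K|l|\delta_n$. Under (A1) this fails for some $l$ with probability $O(K\eta^{d+1})$. Under (A2) it always holds if $\eta^2\le c_0/(2K)$. For $|l|>\eta Q$ we have instead $|l|\delta_n\lesssim_\eta\rho_l$.

In both ranges, with constants depending on $K$ and $\eta$,
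$$|l|\delta_n\lesssim x_l\qquad\text{and}\qquad\|l\cdot b\|+\rho_l\asymp x_l.$$
Differentiating (8) then gives
$$|F_l(b)-F_l(v)|\lesssim\delta_n|l|\,(x_l+|l\cdot v|)/x_l^2.$$
We also have $(x_l+|l\cdot v|)|g_l(v)|\le2x_l$ and $(x_l+|l\cdot v|)\varepsilon\lesssim\lambda_l^{1/2}x_l$. Hence
$$\mathbb E\Big(\sup_{|b-v|\le K\delta_n}\|\hat f_b-\hat f_v\|_2^2\ \Big|\ v\Big)\lesssim\delta_n^2\sum_{N\le L}N^2\Sigma_N.$$

The terms to be used in (16) are
$$\delta_n^2N^2\sigma_N\asymp\begin{cases}\delta_n^2N^{2(s_*-s)},&N\le Q,\\ \varepsilon N^{s_*-s}(Q/N)^{2s+d},&N\ge Q.\end{cases}$$
If $s>s_*$, they decrease geometrically from $\delta_n^2$. If $s<s_*$, each is at most a constant times
$$r_n^2\max\{(Q/L)^{s_*-s},(Q/L)^{2s+d}\}.$$
There are $O(\log n)$ terms, and $Q/L$ is a negative power of $n$. So (16) gives the claim in both cases. □

**Proof of (C6).** Let $f_l=f_{-l}=\pm\lambda_l^{1/2}$, with independent fair signs. These functions satisfy (A2), and also (A1) by Proposition 1(i). If $|h_l|\le\varepsilon/10$, any guess of the sign of $f_l$ is wrong with probability at least $0.44$. A wrong sign contributes at least $\lambda_l$ to the squared error.

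Let $s<s_*$. Take $N\asymp KL$ with $K$ large, so that $|h_l|\le\varepsilon/10$ throughout $B_N$. With probability greater than $1/3$, at least a tenth of these signs are wrong. The squared error is then at least $cL^{-2s}$.

Let $s>s_*$. Take $N\asymp KQ$. Under (A1), Lemma 2 with equal weights gives a constant $t$ such that, with probability at least $0.9$, some $l\in B_N$ has $\|l\cdot v\|\le tN^{-d}$. Under (A2), a convergent denominator $l\asymp N$ has this property. For such $l$,
$$|h_l|/\varepsilon\lesssim t(Q/N)^{s+1+3d/2},$$
which is below $1/10$ for $K$ large. Hence the squared error is at least $cQ^{-2s-d}$ with probability greater than $1/3$. □

**Proof of (C7) under (A1).** Give $f$ the Gaussian prior of Proposition 1(ii), with $f_0=0$. Take $M$ so large that the class has prior probability at least $0.99$. Let $\Pi_v$ be the marginal law of the data given $v$. Under $\Pi_v$, $y_l$ is complex Gaussian with variance $\lambda_l(g_l(v)^2+\rho_l^2/|l|^2)$.

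Put $v'=(1+\delta)v$. Then $|g_l(v')-g_l(v)|\le2\delta$, and $|g_l(v)|\gtrsim\|l\cdot v\|/|l|$. For centred complex Gaussian laws with standard deviations $\sigma$ and $\sigma'$, one minus the Hellinger affinity equals $(\sigma-\sigma')^2/(\sigma^2+\sigma'^2)$. So the squared Hellinger distance satisfies

$$\mathbb E_v\,\mathrm{Hel}^2(\Pi_v,\Pi_{v'})\lesssim\sum_{l\neq0}\mathbb E\min\Big(1,\frac{\delta^2|l|^2}{x_l^2}\Big)\lesssim\sum_N\min\Big(\delta N^{d+1},\ \frac{\delta^2N^{s_*-s}}\varepsilon,\ \frac{\delta^2N^{-2s}}{\varepsilon^2}\Big).$$

If $s<s_*$, use the second entry for $N\le L$ and the third beyond. The sum is $O(\delta^2L^{2s_*})$. If $s>s_*$, use the first entry for $N\le Q$ and the second beyond. The sum is $O(\delta/\delta_n+\delta^2/\delta_n^2)$.

Take $\delta$ to be a small multiple of the claimed rate. The mean total variation distance between $\Pi_v$ and $\Pi_{v'}$ is then at most $0.01$.

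Let $c=\frac12\min_Vv_1$. For any estimator $\hat v_1$, the events $|\hat v_1-v_1|<c\delta$ and $|\hat v_1-v'_1|<c\delta$ are disjoint. The laws of $v$ and $v'$ differ by $O(\delta)$ in total variation. Under the prior, therefore,

$$P(|\hat v_1-v_1|<c\delta)\le0.505+o(1).\tag{17}$$

Discarding the prior mass outside the class gives the lower bound for $v$.

Now let $l=(1,0,\dots,0)$. With prior probability at least $0.99$, $|f_l|$ exceeds a fixed positive constant. The function $v_1\mapsto g_l(v)$ has derivative bounded away from zero on $V$, and $\varepsilon=o(\delta)$. Given any estimator $\hat f$, choose $\hat v_1$ so that $g_l$ best matches $|y_l|/|\hat f_l|$. Then $|\hat v_1-v_1|\lesssim\|\hat f-f\|_2+\varepsilon|z_l|$ whenever the right side is small. So (17) also gives the lower bound for $f$. □

**Proof of (C7) under (A2).** Fix a small $\kappa$. Choose a continued fraction prefix whose interval lies in $V$, and continue it with partial quotients in $\{1,2\}$. All such numbers lie in $V(c_0)$ when $c_0$ is small. Changing a single partial quotient at a suitable place produces $v,v'\in V(c_0)$ with $\delta=|v-v'|\asymp\kappa\delta_n$.

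Call $l\geq1$ *exceptional* if $g_l(v)/g_l(v')\notin[\frac12,2]$. Let $f$ have the random signs of (C6). Put $f'_l=f_l$ for exceptional $l$, and $f'_l=f_lg_l(v)/g_l(v')$ otherwise. Both $f$ and $f'$ satisfy (A2). The data under $(f,v)$ and $(f',v')$ have the same law at every non-exceptional frequency.

Since $|g_l(v)-g_l(v')|\lesssim\delta$, an exceptional $l$ has $|g_l(v)|+|g_l(v')|\lesssim\delta$. Hence $\|lv\|\lesssim l\delta$. By separation, $[N,2N)$ contains $O(N^2\delta)$ exceptional frequencies, and none unless $N\gtrsim\delta^{-1/2}$.

Under either hypothesis, the exceptional coordinates have chi-square distance $\prod_l\cosh(2|h_l|^2/\varepsilon^2)-1$ from pure noise. This is small, because
$$\sum_{l\text{ exceptional}}\frac{|h_l|^4}{\varepsilon^4}\lesssim\sum_{N\gtrsim\delta^{-1/2}}\frac{\delta^5N^{-4s}}{\varepsilon^4}\lesssim\frac{\delta^{2s+5}}{\varepsilon^4}\asymp\kappa^{2s+5}.$$

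For small $\kappa$, the two mixtures are thus within $0.1$ in total variation. They differ by $\delta$ in the width and by order $\delta$ in $|f_1|$. This gives both lower bounds, and completes the proofs of Theorems 1 and 2. □

**Proof of Corollary 1.** Condition on the first copy. By (C4), we may assume that the estimated width $b\in V(c_0)$ satisfies $|b-v|\le K\delta_n$.

The WaveD coefficients computed with width $b$ are unbiased for the Meyer coefficients of $f^*$, where $f^*_l=f_lg_l(v)/g_l(b)$. We have $|f^*_l-f_l|\lesssim\delta_n|l|^{1/2-s}/\|lb\|$. By separation,

$$\sum_{N\le|l|<2N}|f^*_l-f_l|\lesssim\delta_nN^{3/2-s}\log(2N).\tag{18}$$

Let $f'$ agree with $f^*$ at frequencies $|l|\le Q\log^2n$ and with $f$ elsewhere. Since $\sigma<s+\frac12$ and $s<\frac32$, (18) gives
$$\|f'-f\|_{B^\sigma_{\infty,r}}\to0,\qquad\|f'-f\|_\infty\lesssim n^{-\frac{s+1/2}{2s+5}}\log^4n=o\big(n^{-\frac\sigma{2\sigma+4}}\big).$$

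Regard the WaveD coefficients as estimators for $f'$. They are biased only at levels $2^j\gtrsim Q\log^2n$. By (18), the bias there is $O(\delta_n2^{j(1-s)}j)=o(\varepsilon2^{3j/2})$. Their standard deviations are $O(\varepsilon2^{3j/2})$, and the thresholds have order $\varepsilon2^{3j/2}\sqrt{\log n}$, uniformly in $b\in V(c_0)$.

The thresholding theorem behind (9), Theorem 1 of [JKPR], requires two things of each coefficient error. Its $L^{2p}$ norm must be at most a constant times the threshold. Its probability of exceeding half the threshold must be $O((\log n/n)^{p\vee2})$. Both hold for Gaussian errors with the above bias and variance, once the threshold constant is large.

So (9) holds with target $f'$, and hence with target $f$. □

## 6 Appendix

### 6.1 Two maximal inequalities

**Lemma 1.** *Let $a_l$, $l\in B_N$, be complex random variables, and put $A^2=\sum\mathbb E|a_l|^2$.*

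*(i) Suppose the $a_l$ are orthogonal. If $F$ ranges over a family bounded in $C^{d+1}$ on a fixed neighbourhood of $\bar R$, then $\mathbb E\sup_F|\sum a_lF(l/N)|^2\lesssim A^2$.*

*(ii) Suppose the $a_l$ are independent, centred, and polynomials of degree at most two in Gaussian variables. Then $\mathbb E\sup_x|\sum a_le(l\cdot x)|^4\lesssim N^dA^4$.*

*Proof.* (i) Multiply $F$ by a smooth cut-off equal to one on $R$, and expand it in a Fourier series on a cube of side 8. This bounds the supremum by
$$C\sum_{k\in\mathbb Z^d}(1+|k|)^{-d-1}\Big|\sum_la_l\,e\big(k\cdot l/(8N)\big)\Big|.$$
Each inner sum has $L^2$ norm $A$.

(ii) Let $\zeta(x)=\sum a_le(l\cdot x)$. Nikolskii's inequality gives $\sup|\zeta|^4\lesssim N^d\int|\zeta|^4$. The equivalence of moments for Gaussian polynomials gives $\mathbb E|\zeta(x)|^4\lesssim A^4$. □

### 6.2 Diophantine approximation with weights

The next lemma shows that any spread-out spectrum contains near-resonant frequencies, down to the Dirichlet scale $N^{-d}$. The truncation by greatest common divisors, which avoids a logarithmic loss, follows Schmidt (1960).

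**Lemma 2.** *Let $w$ be a probability on $B_N$ with $\sum w_l^2\le\kappa N^{-d}$. Let $b$ be Haar distributed on $T^d$, and let $\tau=tN^{-d}\le1/4$. Then*
$$P\big(w\{l:\|l\cdot b\|\le\tau\}\le\tau\big)\le C_\kappa\,t^{-1/3}.$$

*Proof.* We may assume that $t$ is large. Put $m=t^{2/3}$. Let $I_l$ indicate that $|l\cdot b-p|\le\tau$ for an integer $p$ with $\gcd(l_1,\dots,l_d,p)\le m$. It suffices to bound $X=\sum w_lI_l$ from below.

*First moment.* We have $\mathbb EI_l\ge2\tau(1-\sum_{j\mid l,\ j>m}1/j)$. The box $B_N$ contains $O((N/j)^d)$ multiples of $j$, so by Cauchy–Schwarz their weight is $O(j^{-d/2})$. Thus
$$\mathbb EX\ge2\tau(1-Cm^{-1/2}).$$

*Second moment.* If $l$ and $l'$ are not parallel, then $l\cdot b$ and $l'\cdot b$ are independent modulo 1. In that case $\mathbb EI_lI_{l'}\le4\tau^2$.

Otherwise $l=kq$ and $l'=k'q$, with $q$ primitive and $k,k'\geq1$. The variable $q\cdot b$ is uniform modulo 1. The two events are unions of intervals centred at fractions $p/k$ and $p'/k'$, with half-lengths $\tau/k$ and $\tau/k'$.

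The overlap of two such intervals is an even function of the difference of their centres. It decreases away from zero and has integral $4\tau^2/(kk')$. The differences run through the multiples of $1/\operatorname{lcm}(k,k')$, each occurring $\gcd(k,k')$ times. Comparing the sum with the integral, pairs with distinct centres contribute at most $4\tau^2$.

Equal centres mean that $(l',p')$ is proportional to $(l,p)$. If $\gcd(l,p)\le m$, at most $2m$ such pairs have $l'\in B_N$. Using $2w_lw_{l'}\le w_l^2+w_{l'}^2$, we obtain
$$\mathbb EX^2\le4\tau^2+4m\tau\sum w_l^2\le4\tau^2(1+\kappa m/t).$$

Hence $\operatorname{Var}X\lesssim\tau^2t^{-1/3}$, and Chebyshev's inequality finishes the proof. □

### 6.3 Proof of Proposition 1

(i) Conditions (S1) and (S2) are immediate. For $b\in V_N$ and fixed $k\ne0$, partial summation in one coordinate gives $\sum\mu_le(kl\cdot b)=O(N^{-1/2})$. By Weyl's criterion, the mass in (S3) tends to $2\theta$, uniformly in $b$.

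For (S4), sum along a coordinate $i$ for which $|x_i|$ is largest. Use $\|y\|^2\gtrsim1-\cos2\pi y$, together with
$$\Big|\frac1m\sum_{j<m}e(jx_i)\Big|\le1-c\min(1,m^2x_i^2),\qquad m\ge2.$$

(ii) The upper energy bound, (S1) and (S2) follow from Chebyshev's inequality and the Borel–Cantelli lemma. Apply Lemma 1(ii) to $a_l=|f_l|^2-\lambda_l$. Almost surely, for every continuous periodic $\varphi$,
$$\sup_x\Big|\sum_{B_N}a_l\,\varphi(l\cdot x)\Big|=o(N^{-2s}).$$
With (i), this gives (S3), and (S4) for $|x|\ge c/N$. For $|x|<c/N$ we have $\|l\cdot x\|=|l\cdot x|$. Then (S4) follows from the law of large numbers for the matrix $\sum_{B_N}|f_l|^2ll^{\top}$.

(iii) If the jumps have sizes $c_j$, then
$$f_l=(2\pi il)^{-1}\sum_jc_je(-lx_j)+O(l^{-2}).$$
Let $\varphi\ge0$ be a trigonometric polynomial of degree $D$, and expand $\sum_{B_N}|f_l|^2\varphi(lx)$. The cross term of a pair $\{i,j\}$ is $o(1/N)$, unless $\|x_i-x_j-kx\|\le N^{-1/2}$ for some $|k|\le D$.

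By rational independence, for large $N$ at most one pair has this property, whatever $x$ may be. The cross term and the two diagonal terms of that pair have a non-negative sum. Since $J\ge3$, another diagonal term remains. Hence, uniformly in $x$,
$$\sum_{B_N}|f_l|^2\varphi(lx)\ge c\sum_{B_N}l^{-2}\varphi(lx)-o(1/N),$$
where $c>0$ depends only on $f$. By uniform approximation, this extends to continuous $\varphi\ge0$.

Comparison with (i) now gives (S1), (S3) for small $\theta$, and (S4) for $|x|\ge1/(4N)$. For smaller $x$, (S4) is immediate. The upper energy bound and (S2) follow from $|f_l|\lesssim1/|l|$. □
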